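# The Training Cost of Lexinvariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A lexinvariant language model sees every training sequence through a fresh random renaming of the vocabulary. Huang et al. proved that the ideal such model, which is built from the true language, converges to that language as its context grows. We ask how much lexinvariant training data it takes to learn the language in the first place. For a uniformly random $k$-gram language on $d$ tokens, the answer changes abruptly when the training window crosses Shannon's unicity distance $n^*\approx 2.37\,d\log d$. Just above $n^*$, $O(d^{k-1})$ sequences suffice. For every window from $(k+o(1))\log d/\log\log d$ up to $(1-o(1))n^*$, the number required is $d^{\Theta(\log d/\log\log d)}$. Still shorter windows require $\exp(d^{\Omega(1)})$ sequences. Consequently, no model trained below $n^*$ on polynomially many sequences inherits the ideal model's convergence rate. The quasi-polynomial upper bound comes from a spectral algorithm, and it holds for a small random perturbation of any $k$-gram language.

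## 1 Introduction

A standard language model learns by pooling evidence. Each occurrence of a token, in any document, updates the same embedding. The lexinvariant models of Huang et al. [9] give this up. They draw new random embeddings for each sequence, so each training example is a substitution ciphertext with its own key.

Huang et al. show that this costs little at prediction time. If $p$ is the true language and $p'$ is its average over all keys, then the predictions of $p'$ approach those of $p$ after a context nearly linear in the vocabulary size $d$. But $p'$ is defined from $p$, while a trained model has only ciphertexts. These may be far too short to decipher: one setting in [9] has a window of 512 tokens and a vocabulary of 32,000.

Our question is: **how many ciphertexts of length $n$, each under a fresh key, are needed to learn the language up to one global renaming?**

We answer it for uniformly random $k$-gram languages. The answer is governed by the *unicity distance*, the length at which a ciphertext's redundancy equals the entropy of its key [13]. Shannon introduced this quantity for a cryptanalyst who knows the language and holds one message. We show that it is also the exact threshold for a learner who does not know the language and holds polynomially many messages.

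Below the threshold, learning is still possible at quasi-polynomial cost. The order of the exponent is the same for a window of $\log d$ tokens as for one at 99% of the unicity distance. The lower bounds are information-theoretic, so they apply to every architecture and optimizer.

## 2 Training a Lexinvariant Language Model

Fix $k\ge2$ and a vocabulary $\mathcal V$ of size $d$. Logarithms are natural, and asymptotics are as $d\to\infty$. A *gram* is an element of $\mathcal V^k$.

A *$k$-gram language* is a table $P(a\mid x)$ of next-token distributions, with one row for each $x\in\mathcal V^{k-1}$. It generates text by drawing $k-1$ uniform tokens and then following the table. Let $p$ be the law of the first $n$ tokens. A *ciphertext* is such a text with an independent uniform permutation $\pi$ of $\mathcal V$ applied to its tokens. Its law is the lexinvariant model
$$p'(y)=\mathbb E_\pi\, p(\pi^{-1}y).$$
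A training example with fresh Gaussian embeddings, as in [9], can be simulated from a ciphertext, and conversely.

A learner receives $N$ independent ciphertexts and outputs a table $\hat P$. Writing $P^\pi(\pi a\mid\pi x)=P(a\mid x)$, its error is
$$\operatorname{err}(\hat P,P)=\min_\pi\ d^{1-k}\sum_x\|\hat P(\cdot\mid x)-P^\pi(\cdot\mid x)\|_1 .$$

A *uniformly random language* has independent rows, each uniform on the probability simplex. Its redundancy per token, $\log d-H(P(\cdot\mid x))$, tends to
$$r=\int_0^\infty w\log w\;e^{-w}\,dw=0.4227\ldots,$$
which is one minus Euler's constant. The two relevant lengths are
$$\ell=\frac{\log d}{\log\log d},\qquad n^*=\frac{d\log d}{r}.$$

### 2.1 Three Regimes of Window Length

Let $N^*(n)$ be the least $N$ for which some learner has error at most $\epsilon$ with probability at least $1/2$, when $P$ is uniformly random.

**Theorem 2.1.** *Fix $k\ge2$, $0<\alpha<1$ and $0<\epsilon\le1/12$. There are constants $c,C>0$ such that, for all large $d$:*

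1. *If $n\le(k-\alpha)\ell$, then $N^*(n)\ge\exp(d^{\alpha/3})$.*
2. *If $(k+\alpha)\ell\le n\le(1-\alpha)n^*$, then $d^{c\ell}\le N^*(n)\le d^{C\ell}$.*
3. *If $n\ge(1+\alpha)n^*$, then $N^*(n)\le Cd^{k-1}$.*

Just above $n^*$, the learner uses $O(d^k\log d)$ tokens in total, only a logarithmic factor more than the size of the table. Just below $n^*$, no polynomial amount of data is enough.

The lower bound also rules out length generalization across the threshold.

**Corollary 2.2.** *Let $P$ be uniformly random, $n\le(1-\alpha)n^*$, $N\le d^{c\ell}$, and $k\le T=o(d^k/\log d)$. Give any predictor the $N$ training ciphertexts and the first $T-1$ tokens of a new ciphertext with key $\pi$. For large $d$, the expected $L_1$ distance between its prediction and the next-token distribution of $P^\pi$ is at least $(100k)^{1-k}/25$.*

The ideal model converges after nearly linear context [9]. A model trained as in Corollary 2.2 needs nearly $d^k$ tokens of context, which is about enough to learn the table from scratch. Both results are proved in Appendix A from the two theorems below.

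### 2.2 What a Short Window Sees

**Theorem 2.3.** *Fix $k\ge2$ and $0<\alpha<1$. There is $c>0$ such that the following holds for large $d$. Let $P$ be uniformly random and $k\le n\le(1-\alpha)n^*$. There are a summary $\Gamma=\Gamma(P)$ taking at most $\exp(d^{2/3})$ values, and distributions $\nu_\Gamma$ on $\mathcal V^n$, with*
$$\mathbb E\,\mathrm{TV}(p',\nu_\Gamma)\le d^{-2c\ell}.$$

Below the unicity distance, then, the ideal lexinvariant model is described to superpolynomial accuracy by less than one bit per vocabulary item.

The proof is in Appendix B. We expand the likelihood of a ciphertext over subsets of its grams. After averaging over keys, a subset matters only if a random renaming has a reasonable chance of mapping it back into the ciphertext. The subsets that matter have few isomorphism types, and the summary stores one number per type.

### 2.3 Constructing a Learner

The upper bound needs only a small amount of randomness in the language.

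**Theorem 2.4.** *Fix $k\ge2$ and $\alpha>0$. There are a constant $C$ and an algorithm with the following property for large $d$. Let $P=(1-\rho)P_0+\rho R$, where $P_0$ is any $k$-gram language, $R$ is uniformly random, and $1/d\le\rho\le1$. With probability at least $1-5/d$ over $R$, for all $0<\epsilon,\delta<1/2$, the algorithm uses*
$$N=\lceil d^{C\ell}\epsilon^{-2}\log(1/\delta)\rceil$$
*ciphertexts of length at most $(k+\alpha)\ell$ and time polynomial in $N$. With probability at least $1-\delta$, it outputs every entry of some $P^\pi$ to relative error $\epsilon$.*

The proof is in Appendix C. To each token $a$ we attach the vector of probabilities that the text leaves $a$, traces a given repetition pattern, and returns to $a$. These vectors act as stable token embeddings, and their moments can be estimated without knowing any key. A spectral method separates them if they are robustly linearly independent. Proving that independence is the main work, because every vector depends on nearly the whole table.

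## 3 Related Work

### 3.1 Learning Without Token Names

Huang et al. [9] bound the context that the ideal model needs, and do not bound its training data. Our proof of Theorem 2.1(3) uses their observation that the unknown key has only $\log d!$ nats to reveal.

The closest earlier learning problem is that of Micali and Zhu [11]. They reconstruct a ball around the start state of a Markov process from *anonymous walks*, which record only which visited states are equal. Their guarantees are worst-case and use walks long enough to traverse the ball. Here the whole table is recovered from walks that visit $o(\log d)$ states. Ivanov and Burnaev [10] use anonymous walks as graph features. For independent samples, estimation from repetition patterns is well developed [14]. Our prior is a standard one in studies of in-context learning [7].

### 3.2 Group Invariance and Graph Matching

Bandeira et al. [2] relate the sample complexity of orbit recovery to the degrees of invariant polynomials, for a fixed group and growing Gaussian noise. In our problem both the group and the relevant degree grow, so quantitative bounds are needed in both directions.

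Wu, Xu and Yu [15, 16] find sharp thresholds for testing and matching one pair of correlated graphs. Our truncation over sets of fixed points follows their conditional second-moment method. Because our learner has superpolynomially many samples, we must also approximate the likelihood to superpolynomial accuracy. Deducing recovery above a threshold from a lack of information below it is an idea from [12, 16]. Subgraph counts serve as vertex signatures in [3].

### 3.3 Spectral Methods and Smoothed Analysis

The last step of our algorithm is Jennrich's simultaneous diagonalization [8], as used for latent-variable models in [1] and analyzed under smoothing in [4]. Our singular value bound uses the decoupling of Costello, Tao and Vu [6] and a hierarchical net like that of Bhaskara et al. [5]. The additional ingredient is a sparse family of token sets on which the decoupled polynomial splits into independent terms.

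## 4 Conclusion

For random $k$-gram languages, lexinvariant training has polynomial cost above the unicity distance and quasi-polynomial cost on a long range of windows below it. We have not determined the constant in the exponent $\Theta(\ell)$, and our learner above the threshold is not computationally efficient. The lower bounds concern dense random tables. Natural language has skewed frequencies and much greater redundancy, so its threshold may be different.

## A Threshold Proof

In Appendices A and B, $P$ is uniformly random and $\bar p=\mathbb E\,p$. This law is invariant under renaming, so also $\bar p=\mathbb E\,p'$. It follows Laplace's rule: if the context $x$ has been continued $i'$ times so far, $i$ of them by $a$, then $a$ comes next with probability $(i+1)/(i'+d)$.

**Proof of Theorem 2.1.** *Part 1.* The law $p'$ is determined by the probabilities of the repetition patterns of length $n$. There are at most $n^n\le d^{k-\alpha}$ patterns. Let $\Gamma$ record their probabilities, rounded to multiples of $\exp(-d^{\alpha/2})$, and let $\nu_\Gamma$ be any lexinvariant law with those rounded values. Then $\Gamma$ takes $\exp(o(d^k))$ values, and $\mathrm{TV}(p',\nu_\Gamma)\le d^k\exp(-d^{\alpha/2})$. Apply Lemma A.1.

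*Part 2.* The lower bound follows from Theorem 2.3 and Lemma A.1. The upper bound is Theorem 2.4 with $\rho=1$.

*Part 3.* We may truncate the ciphertexts to length $n=\lceil(1+\alpha)n^*\rceil$. Fix a small $\eta>0$, and set
$$n_1=\lfloor(1-\eta)n^*\rfloor,\qquad N=\lceil(k+1)d^{k-1}/\eta\rceil.$$
Let $Y=\pi(X)$ be the last ciphertext and $\mathcal D$ the others.

We first show that $Y_{\le n_1}$ carries almost all the information in the key. Since $X$ and $Y$ have the same marginal law,
$$I(\pi;Y_{\le n_1}\mid P)=I(P;X_{\le n_1})-I(P;Y_{\le n_1}).$$
By Theorem 2.3, given $P$ we can couple $Y_{\le n_1}$ to a sample $Y'$ from $\nu_\Gamma$ so that they differ with overall probability $d^{-\Omega(\ell)}$. Fano's inequality gives
$$I(P;Y_{\le n_1})\le I(P;Y')+H(Y_{\le n_1}\mid Y')\le d^{2/3}+O(1).$$

Next, expand $I(P;X_{\le n_1})=\mathbb E\log(p/\bar p)$ token by token. Given the text up to and including a token with previous counts $i,i'$, the table entry just used has a Beta posterior. That token therefore contributes
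$$[\psi(i+2)-\log(i+1)]-[\psi(i'+d+1)-\log(i'+d)],$$
where $\psi$ is the digamma function. Since $\log z\le\psi(z+1)\le\log(z+1)$, the first bracket is nonnegative and the second is at most $1/d$. When $i=0$, the first equals $\psi(2)=r$. By Lemma B.2, the expected number of tokens with $i=0$ is $(1-o(1))n_1$. Hence
$$I(P,\pi;Y_{\le n_1}\mid\mathcal D)\ge I(\pi;Y_{\le n_1}\mid P)\ge(1-\eta-o(1))\,d\log d. \tag{1}$$

The gram counts of the $N$ plaintexts are sufficient for $P$. So the ciphertexts together carry at most $d^k\log(nN+1)$ nats about $P$. They are i.i.d. given $P$, so their successive contributions are nonincreasing, and $I(P;Y\mid\mathcal D)\le\eta\,d\log d$. Adding the entropy of the key gives
$$I(P,\pi;Y\mid\mathcal D)\le(1+\eta)\,d\log d. \tag{2}$$

Subtract (1) from (2) and use the chain rule. Some deterministic $j\in(n_1,n]$ satisfies
$$I(P,\pi;Y_j\mid Y_{<j},\mathcal D)\le\frac{3\eta\,d\log d}{\alpha n^*}\le\frac{2\eta}\alpha .$$
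By Pinsker's inequality, the Bayesian prediction of $Y_j$ from $(\mathcal D,Y_{<j})$ has expected $L_1$ error at most $2\sqrt{\eta/\alpha}$. Lemma A.2 converts it into a table with expected error at most $4k\beta+2\beta^{1-k}\sqrt{\eta/\alpha}+o(1)$. Choose $\beta$, and then $\eta$, to make this less than $\epsilon/2$. Markov's inequality finishes the proof. ∎

**Proof of Corollary 2.2.** Let $\Delta$ be the predictor's expected error. Lemma A.2 with $\beta=1/(100k)$ gives a table with expected error at most $1/25+(100k)^{k-1}\Delta+o(1)$.

Now append the test prefix to the summary of Theorem 2.3. The enlarged summary takes at most $\exp(d^{2/3}+T\log d)=\exp(o(d^k))$ values. By Lemma A.1, the table's expected error is at least $1/12-o(1)$. The claim follows because $1/12>2/25$. ∎

**Lemma A.1.** *Let $\Gamma$ take $\exp(o(d^k))$ values and be independent of the training data given $P$. Suppose $\mathbb E\,\mathrm{TV}(p',\nu_\Gamma)\le\zeta$. A learner given $\Gamma$ and $N$ ciphertexts has error at most $1/12$ with probability at most $N\zeta+o(1)$.*

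*Proof.* Omitting one entry per row leaves $D=d^{k-1}(d-1)$ coordinates. In these, $P$ has density $((d-1)!)^{d^{k-1}}\le(d-1)^D$. An $L_1$ ball of radius $d^{k-1}/12$ has volume at most $(e/(6(d-1)))^D$. So any fixed table has error at most $1/12$ with probability at most $d!\,2^{-D}$.

Replacing the data by samples from $\nu_\Gamma$ changes the success probability by at most $N\zeta$. For each fixed value $\gamma$, the output on $\gamma$ and samples from $\nu_\gamma$ is independent of $P$. A union bound over $\gamma$ gives success probability at most $\exp(o(d^k))\,d!\,2^{-D}=o(1)$. ∎

**Lemma A.2.** *Let $Y$ be a ciphertext with key $\pi$, independent of $\mathcal D$ given $P$, and let $j\ge k$. Suppose a predictor $q(\cdot\mid\mathcal D,Y_{<j})$ has expected $L_1$ distance $\Delta$ from the next-token distribution of $P^\pi$. For fixed $0<\beta<1$, the table $\hat P(\cdot\mid x)=q(\cdot\mid\mathcal D,Y_{\le j-k}\,x)$ satisfies*
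$$\mathbb E\operatorname{err}(\hat P,P)\le4k\beta+\beta^{1-k}\Delta+o(1).$$

*Proof.* Write each row as $d$ independent standard exponentials divided by their sum. By Chernoff bounds, with probability $1-o(1)$ every sum is at most $1.5d$, and every row has at most $2\beta d$ exponentials below $1.5\beta$. Every row then has at most $2\beta d$ entries below $\beta/d$.

Condition on such a $P$ and on $\pi,\mathcal D,Y_{\le j-k}$. All but a $2k\beta$ fraction of the contexts $x$ have probability at least $(\beta/d)^{k-1}$ of coming next. These contexts contribute at most $\beta^{1-k}\Delta$ to the expected error. The others contribute at most $4k\beta$. ∎

## B Summary Proof

Set
$$m=n-k+1\le3d\log d,\qquad s=\Big\lfloor\frac{\ell}{2k+2}\Big\rfloor,\qquad b=\Big\lceil\exp\frac{\log d}{\sqrt{\log\log d}}\Big\rceil.$$
We often use that $e^{O(\ell)}=b^{o(1)}$ and $b=d^{o(1)}$.

For $y\in\mathcal V^n$ and $j\le m$, let $g_j=y_j\cdots y_{j+k-1}$. Let $G$ be the set of these grams and $c_g$ the multiplicity of $g$. For $U\subseteq\mathcal V$, put $G_U=G\cap U^k$. Call $U$ *large* if $|U|>d/b$. Call $y$ *typical* if:

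- **(T1)** every $c_g$ is at most $s$;
- **(T2)** at most $\sqrt d$ positions carry a gram with $c_g\ge2$;
- **(T3)** every large $U$ has $\sum_{g\in G_U}c_g\le(1-3\alpha/4)|U|\log d/r$.

We write $\mathbb E_y[\,\cdot\,]$ for $\sum_{y\text{ typical}}\bar p(y)[\,\cdot\,]$.

**Proof of Theorem 2.3.** *Passing to independent variables.* Let $(W_g)_{g\in\mathcal V^k}$ be independent standard exponentials, and obtain $P$ by normalizing the rows. Then $P$ is independent of the row sums, and $\Sigma=\sum_gW_g$ is independent of $W/\Sigma$. Norms of functions of $W$ refer to this probability space. For $A\subseteq G$, define
$$f[A]=\prod_{g\in A}\frac{W_g^{c_g}}{c_g!},\qquad f=f[G],\qquad\Psi=\Sigma^m\,\frac{\mathbb E\Sigma^m}{\mathbb E\Sigma^{2m}}.$$
Each factor of $f$ has mean $1$ and second moment $\binom{2c_g}{c_g}\le4^{c_g}$.

Since $f$ is homogeneous of degree $m$, we have $\mathbb E[\Psi f]=1$. Also $\mathbb E[\Psi f\mid P]$ is a constant multiple of $p(y)$, so it equals $p(y)/\bar p(y)$. Let $\operatorname{Sym}h(W)=\mathbb E_\pi h(W\circ\pi)$. As $\Psi$ is invariant under renaming,
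$$p'(y)=\bar p(y)\,\mathbb E[\Psi\operatorname{Sym}f\mid P]. \tag{3}$$
The moments $\mathbb E\Sigma^j=\prod_{i<j}(d^k+i)$ give, for integers $z\ge1$,
$$\|\Psi\|_2^2\le e^{-m^2/(d^k+2m)}\le\min\{1,\,2e^{-m^2/d^k}\},\qquad\|\Psi\|_z\le e^{zm^2/d^k}. \tag{4}$$

*Splitting the likelihood.* A square-integrable function $h$ of $(W_g)_{g\in G}$ has the orthogonal Hoeffding decomposition
$$h=\sum_{S\subseteq G}h_S,\qquad h_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E[h\mid W_{S'}].$$
In particular, $f_S=\prod_{g\in S}(W_g^{c_g}/c_g!-1)$. Put $s'=s$ if $k\ge3$ and $s'=b$ if $k=2$, and write $h^{>}=\sum_{|S|>s'}h_S$.

For $k\ge3$, we *keep* all sets with $|S|\le s$.

For $k=2$, view $S$ as a directed graph. An edge $g\in S$ is *loose* if $c_g=1$, it is not a loop, and it touches no other edge of $S$. The remaining edges form the *core* of $S$. We keep $S$ if $|S|\le b$ and its core has at most $s$ edges.

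Let $f^{\rm kept}$ be the sum of $f_S$ over kept sets. Let $f^{\rm mid}$ be the sum over the other sets with $|S|\le s'$, so that $f^{\rm mid}=0$ for $k\ge3$. Finally, let
$$\tilde f=f\cdot\mathbf 1\{f[G_U]\le d^{(1-\alpha/2)|U|}\text{ for every large }U\}.$$
Then
$$f=f^{\rm kept}+f^{\rm mid}+\tilde f^{>}+(f-\tilde f)^{>}.$$

Define $\nu(y)$ by putting $f^{\rm kept}$ in place of $f$ in (3) when $y$ is typical, and set $\nu(y)=0$ otherwise. By Cauchy–Schwarz,
$$\begin{aligned}\mathbb E\sum_y|p'(y)-\nu(y)|\le{}&\bar p(\text{not typical})+\mathbb E_y\mathbb E\big[\Psi\,|(f-\tilde f)^>|\big]\\&+\|\Psi\|_2\big(\mathbb E_y\|\operatorname{Sym}\tilde f^>\|_2^2\big)^{1/2}+\|\Psi\|_2\big(\mathbb E_y\|\operatorname{Sym}f^{\rm mid}\|_2^2\big)^{1/2}.\end{aligned}$$
The four terms are $d^{-\Omega(\ell)}$ by Lemmas B.2, B.3, B.5 and B.6 respectively. In the last term, (4) cancels the factor $e^{m^2/d^2}$ of Lemma B.6.

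*The summary.* The number $\Phi_S(P)=\mathbb E[\Psi\operatorname{Sym}f_S\mid P]$ depends on $(y,S)$ only through the isomorphism type of $S$ with its multiplicities. A kept type is specified by at most $s$ grams over $ks$ letters, their multiplicities, and a number of loose edges. So the number of kept types is at most
$$(b+1)(s+1)(ks)^{(k+1)s}\le d^{1/2+o(1)}.$$

Each kept type has $\mathbb E|\Phi_S|\le\|f_S\|_2\le2^{s^2}$. Hence all the $\Phi_S$ lie in $[-d^{3b},d^{3b}]$, except with probability at most $d^{-b}$. Let $\Gamma$ record them, rounded to multiples of $d^{-3b}$, with one extra value for the exceptional event. Then $\Gamma$ takes at most $\exp(d^{1/2+o(1)})$ values.

Each $y$ has at most $(m+1)^b$ kept sets, so rounding changes $\nu$ by at most $d^{-b}$ in $L_1$. Let $\nu_\Gamma$ be the probability distribution nearest in $L_1$ to the rounded $\nu$, or any distribution on the exceptional event. Passing to the nearest distribution at most doubles the error. ∎

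Let $\mathbb Q$ be the law that follows $\bar p$ until some gram has occurred $s+1$ times, and then emits uniform tokens. It agrees with $\bar p$ on sequences satisfying (T1). Under $\mathbb Q$, every token has conditional probability at most $2s/d$.

**Lemma B.1.** *For each $j$, let $B_j$ be a set of at most $B$ grams determined by $y_{<j}$. Let $O=\#\{j:g_j\in B_j\}$. For $\Lambda\ge1$,*
$$\mathbb E_{\mathbb Q}\Lambda^O\le\exp\big(\Lambda^kmB(2s/d)^k\big).$$

*Proof.* Split the positions by residue modulo $k$, and write $O=\sum_iO_i$. Within a class, each event has conditional probability at most $B(2s/d)^k$ given the earlier ones. So $\mathbb E\Lambda^{kO_i}$ obeys the stated bound. Apply Hölder's inequality. ∎

For a fixed permutation $\sigma$ and $i<j$, the equation $g_j=\sigma g_i$ determines $g_j$ from $y_{<j}$. This remains true when the two grams overlap, by solving for one token at a time. Thus matches with an earlier gram under $\sigma$ are covered by Lemma B.1 with $B=m$.

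**Lemma B.2.** *$\bar p(\text{not typical})=d^{-\Omega(\ell)}$.*

*Proof.* For a fixed gram, Lemma B.1 with $B=1$ and $\Lambda=d^{1/(2k)}$ gives $\mathbb Q(c_g>s)\le2d^{-s/(2k)}$. A union bound over the $d^k$ grams handles (T1).

For (T2), let $O$ count the positions that repeat an earlier gram. Failure requires $O>\sqrt d/2$, while $\mathbb E_{\mathbb Q}e^O\le\exp(\log^{O(1)}d)$.

On (T1) and (T2), Laplace's rule gives $\bar p(y)\le d^{-n}\prod_gc_g!\le d^{-n}s^{\sqrt d}$. Under the uniform law, the sum in (T3) is at most the number of positions whose last token lies in $U$. For $|U|=u$, this number is binomial with mean at most $(1-\alpha)u\log d/r$. It violates (T3) with probability $e^{-\Omega(u\log d)}$. For $u>d/b$, this dominates both $s^{\sqrt d}$ and the number $\binom du\le(eb)^u$ of choices of $U$. ∎

**Lemma B.3.** *For typical $y$, $\mathbb E[\Psi\,|(f-\tilde f)^>|]\le e^{-\sqrt d}$.*

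*Proof.* Let $\lambda=r\alpha/4$. Since $\psi(2)=r$ and $\psi'\le1$ on $[2,\infty)$, we have $\log\mathbb EW_g^{1+\lambda}\le r\lambda+\lambda^2/2$. For large $U$ of size $u$, use this bound and (T3) for grams with $c_g=1$, and use (T2) for the others. This gives
$$\mathbb E\big[f\cdot f[G_U]^\lambda\big]\le4^{\sqrt d}\,d^{\lambda(1+\alpha/8)(1-3\alpha/4)u}\le4^{\sqrt d}\,d^{\lambda(1-5\alpha/8)u}.$$
By Markov's inequality,
$$\|f-\tilde f\|_1\le4^{\sqrt d}\sum_{u>d/b}(eb)^ud^{-\lambda\alpha u/8}\le e^{-d/b}.$$

Put $h=(f-\tilde f)^>$. Subtracting the components of size at most $s'$ one at a time gives
$$\|h\|_1\le(1+(2m+2)^b)\,e^{-d/b}=\exp(-d^{1-o(1)}).$$
Also $\|h\|_2\le\|f\|_2\le2^m$. For $z=\lceil\sqrt d\rceil$, Hölder's inequality and interpolation give
$$\mathbb E[\Psi|h|]\le\|\Psi\|_z\,\|h\|_2^{2/z}\,\|h\|_1^{1-2/z}.$$
By (4), the first two factors are at most $\exp(d^{1/2+o(1)})$. ∎

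**Lemma B.4.** *If $h$ depends only on $(W_g)_{g\in G}$ and $\sigma$ is a uniform permutation, then*
$$\|\operatorname{Sym}h\|_2^2\le\sum_{S\subseteq G}\|h_S\|_2^2\,\Pr_\sigma(\sigma S\subseteq G).$$

*Proof.* The left side equals $\mathbb E_\sigma\langle h(W\circ\sigma),h(W)\rangle$. The function $h_S(W\circ\sigma)$ is orthogonal to $h_{S'}$ unless $S'=\sigma S$. In that case the inner product is at most $(\|h_S\|_2^2+\|h_{S'}\|_2^2)/2$. Sum over $S$, and use that $\sigma^{-1}$ is also uniform. ∎

**Lemma B.5.** *$\mathbb E_y\|\operatorname{Sym}\tilde f^>\|_2^2=d^{-\Omega(\ell)}$.*

*Proof.* Let $A=\{g\in G:\sigma g\in G\}$. By Lemma B.4, it suffices to bound
$$\mathbb E_\sigma\mathbb E_y\Big[\mathbf 1\{|A|>s'\}\,\big\|\mathbb E[\tilde f\mid W_A]\big\|_2^2\Big].$$
Let $U$ be the set of fixed points of $\sigma$. Then $G_U\subseteq A$, and $\Pr(|U|=u)\le1/u!$.

Let $O$ count the positions $j$ with $g_j=\sigma^{\pm1}g_i$ for some $i<j$. Charge each $g\in A\setminus G_U$ to the later of the first occurrences of $g$ and $\sigma g$. Each position is charged at most twice, so $|A\setminus G_U|\le2O$.

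*Case $u>d/b$.* Here $0\le\mathbb E[\tilde f\mid W_A]\le f[A]\,\mathbf 1\{f[G_U]\le d^{(1-\alpha/2)u}\}$. The squared norm is therefore at most $d^{(1-\alpha/2)u}16^{sO}$. Lemma B.1 with $B=2m$ gives $\mathbb E_y16^{sO}\le e^b$. Since $u!=d^{(1-o(1))u}$, these cases contribute at most $e^{-d/b}$ in total.

*Case $u\le d/b$.* Enlarge $O$ to count also the positions with $g_j\in U^k$. Then $|A|\le2O$, and the squared norm is at most $\|f[A]\|_2^2\le16^{sO}$. For $\theta\ge1$, Lemma B.1 with $B=2m+u^k$ gives
$$\mathbb E_y(16^s\theta)^O\le\exp\big(\theta^k\kappa\,(d^{2-k}+u^2/d)\big),\qquad\kappa=e^{O(\ell)}=b^{o(1)}.$$

- If $u>d^{1/4}$, take $\theta=1$. The exponent is at most $u$, and $\sum_{u>d^{1/4}}e^u/u!\le e^{-d^{1/4}}$.
- If $u\le d^{1/4}$ and $k\ge3$, take $\theta=d^{1/(4k)}$. The exponent is $o(1)$ and the indicator forces $O>s/2$. The contribution is at most $2d^{-s/(8k)}$.
- If $u\le d^{1/4}$ and $k=2$, take $\theta=e$. The indicator forces $O>b/2$, so the contribution is at most $e^{15\kappa-b/2}$. ∎

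**Lemma B.6.** *For $k=2$, $\mathbb E_y\|\operatorname{Sym}f^{\rm mid}\|_2^2\le2e^{m^2/d^2}d^{-s/3}$.*

*Proof.* Apply Lemma B.4 and group the sets $S$ by their core $K$. A loose edge contributes a factor $1$ to $\|f_S\|_2^2$. Given $\sigma$ on the other edges of $S$, it is mapped into $G$ with probability at most $m/(d-2b)^2$. There are at most $m^j/j!$ choices of $j$ loose edges. Summing over loose edges therefore costs a factor at most $\exp(m^2/(d-2b)^2)\le2e^{m^2/d^2}$.

A core with $t$ edges has $\|f_K\|_2^2\le4^{st}=d^{o(t)}$. It now suffices to show, uniformly for $s<t\le b$, that the expected number of such cores with $K\cup\sigma K\subseteq G$ is at most $d^{-t/2+o(t)}$.

First, a fixed multiset of $h\le3b$ bigrams occurs in $y$ with $\mathbb Q$-probability at most $d^{-h+o(h)}$. Indeed, there are at most $h!\,2^h$ ways to order the occurrences and divide them into maximal runs of consecutive positions. With $j$ runs, there are at most $m^j$ placements. Each placement prescribes $h+j$ tokens, and so has probability at most $(2s/d)^{h+j}$.

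Now let $I=\{g\in K:\sigma g\in K\}$, and write $v(\cdot)$ for the number of vertices. There are $t^{O(t)}=d^{o(t)}$ choices for the shape of $K$, the subset $I$, and the action of $\sigma$ on the vertices of $I$. There are at most $d^{v(K)}$ ways to label the shape with tokens. The prescribed action of $\sigma$ has probability at most $(d-2b)^{-v(I)}$.

The text must contain the $2t-|I|$ edges of $K\cup\sigma K$. It must also contain a second copy of each component of $K$ that is a single non-loop edge, since that edge is not loose. So a connected component $J$ of $K$ contributes to the exponent of $d$ the amount
$$v(J)-v(I\cap J)-2|J|+|I\cap J|-\mathbf 1\{J\text{ is a single non-loop edge}\}.$$

If $I\cap J\ne\emptyset$, connectivity gives $v(J)-v(I\cap J)\le|J|-|I\cap J|$, so this amount is at most $-|J|$. If $I\cap J=\emptyset$, it equals $-1$ when $|J|=1$, and it is at most $1-|J|\le-|J|/2$ when $|J|\ge2$. The total is at most $-t/2$. ∎

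## C Learning Algorithm Proof

**Coordinates.** In each row $x$ we *reserve* one entry. It belongs to the last token of $x$ that differs from the final token of $x$. If $x$ is constant, it belongs to that constant token. The other entries are *free*, and they determine the table. Every free gram contains two distinct tokens.

**Patterns.** Fix an integer $q\ge20$ with $kq/(q-4)<k+\alpha$, and set
$$v=2\Big\lceil\frac{\ell}{2(q-4)}\Big\rceil,\qquad t=qv+k-1,\qquad M=\lceil d^{1+1/q}\rceil.$$
Consider the words $0^{k-1}w_1\cdots w_q\,0^{k-1}$, where each $w_i$ is an ordering of $\{1,\dots,v\}$ that starts with $1$ and ends with $v$, and where
$$w_1=(1,2,\dots,v),\qquad w_2=(1,3,\dots,v-1,2,4,\dots,v).$$
Such a word has $t$ grams. All of them are free, because any three consecutive letters of $0w_1\cdots w_q0$ are distinct.

The consecutive unequal letters of the word form a directed multigraph. This multigraph is determined by the word's multiset of grams, and $0$ is its only vertex of out-degree one. Ignoring directions, it contains the triangle $\{0,1,v\}$ and the triangles $\{i,i+1,i+2\}$ for $1\le i\le v-2$.

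There are $((v-2)!)^{q-2}$ words. Each labeled multigraph arises from at most $(q!)^v$ of them, and each isomorphism class contains at most $v!$ of these multigraphs. The number of classes is thus at least
$$\exp\big((q-3-o(1))\,v\log v\big)=d^{(q-3)/(q-4)-o(1)}\ge M.$$
Fix a set $\mathcal H$ of $M$ words with pairwise non-isomorphic multigraphs.

For each token $a$, define $V_a\in\mathbb R^{\mathcal H}$ by
$$V_a(H)=\sum_{\phi:\ \phi(0)=a}\ \prod_{g\text{ a gram of }H}P_{\phi(g)}.$$
Here $\phi$ ranges over injections $\{0,\dots,v\}\to\mathcal V$, grams are counted with multiplicity, and $P_{xa}=P(a\mid x)$. Each $V_a(H)$ is a homogeneous polynomial of degree $t$ in the free entries.

Write $\bar a=a^{k-1}$. When $P$ is a language, $V_a(H)$ is the probability that the $t$ tokens following $\bar a$ complete a copy of $H$. We denote such a continuation by $[H]$. It ends in $\bar a$ again.

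**Proof of Theorem 2.4.** Each entry of $R$ has density at most $d$, and the rows are independent. So each of the following fails with probability at most $1/d$:

- all entries of $P$ are at least $\rho d^{-k-2}$;
- the numbers $\lambda_a=P(a\mid\bar a)$ are pairwise at least $\rho d^{-4}$ apart.

Let $F$ be the $M\times d$ matrix with columns $d^{(1-k)/2}V_a$. By Lemma C.1, its least singular value is at least $d^{-O(\ell)}$, except with probability $3/d$. Assume all three properties.

The algorithm estimates the probability that a ciphertext begins in each of the following ways. The tokens $a,a_1,\dots,a_k$ are arbitrary and need not be distinct.

| Beginning | Array of probabilities |
|---|---|
| $\bar a\,[H][H']$ | $A=FF^\top$ |
| $\bar a\,a\,[H][H']$ | $B=F\operatorname{diag}(\lambda)F^\top$ |
| $\bar a_1[H_1]\cdots\bar a_k[H_k]\,a_1\cdots a_{k-1}$ | $T^-=\sum\omega_{a_1\cdots a_k}\,V_{a_1}\otimes\cdots\otimes V_{a_k}$ |
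| $\bar a_1[H_1]\cdots\bar a_k[H_k]\,a_1\cdots a_k$ | $T^+=\sum\omega_{a_1\cdots a_k}P_{a_1\cdots a_k}\,V_{a_1}\otimes\cdots\otimes V_{a_k}$ |

Here $\omega_{a_1\cdots a_k}\ge d^{-O(1)}$ is the probability that a plaintext begins $\bar a_1\cdots\bar a_k\,a_1\cdots a_{k-1}$. The events are invariant under renaming, so the formulas follow from the Markov property. They involve at most $kt+k^2\le(k+\alpha)\ell$ tokens.

Suppose every probability is estimated within $\zeta$, and symmetrize the estimates $\hat A$ and $\hat B$. Write $\approx$ for equality up to $d^{O(\ell)}\zeta$. We take $\zeta=\epsilon d^{-C'\ell}$, with $C'$ large compared with the implied constants.

By Weyl's inequality, the top $d$ eigenvalues of $\hat A$ are at least $d^{-O(\ell)}$. Scale their eigenvectors to form an $M\times d$ matrix $Q$ with $Q^\top\hat AQ=I$ and $\|Q\|\le d^{O(\ell)}$. Then $(Q^\top F)(Q^\top F)^\top\approx I$, so $Q^\top F\approx O$ for some orthogonal $O$. It follows that $Q^\top\hat BQ\approx O\operatorname{diag}(\lambda)O^\top$.

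The $\lambda_a$ are separated. By the Davis–Kahan theorem, the unit eigenvectors of $Q^\top\hat BQ$ are $o_a\approx\pm Oe_a$, in an unknown order. This order is the global renaming. The vectors $u_a=Qo_a$ satisfy $F^\top u_a\approx\pm e_a$, and therefore
$$\frac{\hat T^+(u_{a_1},\dots,u_{a_k})}{\hat T^-(u_{a_1},\dots,u_{a_k})}\approx P_{a_1\cdots a_k}.$$
The signs cancel in this ratio, and the denominator has magnitude at least $d^{-O(1)}$.

The algorithm outputs these ratios with the rows renormalized. As all entries are at least $d^{-O(1)}$, the relative error is at most $\epsilon$. There are $O(M^k)$ probabilities to estimate, so Hoeffding's inequality gives the stated $N$. ∎

For the two remaining lemmas, set
$$\tau=d^{-k-5},\qquad\Theta=\lceil2dM(2t)^{2t}\tau^{-t}\rceil=d^{O(\ell)},$$
and let $Z$ be a standard Gaussian vector indexed by the free entries.

**Lemma C.1.** *With probability at least $1-3/d$, we have $\|\sum_ac_aV_a\|_2\ge\Theta^{-3}\|c\|_2$ for every $c\in\mathbb R^d$.*

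*Proof.* In the free coordinates, $P$ is uniform on a convex set. A shift of sup-norm at most $d^{-k-4}$ moves $P$ out of this set only if some entry of $R$ is below $d^{-k-2}$. That has probability at most $1/d$, so the shift changes the law of $P$ by at most $1/d$ in total variation. Hence $\mathrm{TV}(P,P+\tau Z)\le2/d$. It suffices to show, for fixed $P$, that the probability that $P+\tau Z$ is a language violating the conclusion is at most $1/d$.

Call an integer vector $z$ with support size $w\ge1$ *admissible* if $\|z\|_\infty\le\Theta^3$ and at least $wd^{-1/3}$ of its entries have magnitude at least $\Theta$. There are at most $(2d\Theta^3)^w$ admissible vectors for each $w$. Since $2^t=d^{o(1)}$ and $\log\Theta=O(\log^2d)$, Lemma C.2 and a union bound show that, with probability at least $1-1/d$, every admissible $z$ has
$$\Big\|\sum_az_aV_a\Big\|_2>2d\sqrt M.$$

Now let $\|c\|_\infty=1$ and $n_j=\#\{a:|c_a|\ge\Theta^{-j}\}$. Since $n_0\ge1$ and $n_3\le d$, some $j\in\{0,1,2\}$ has $n_{j+1}\le d^{1/3}n_j$. Rounding $\Theta^{j+1}c$ toward zero then gives an admissible $z$. For a language, the entries of each $V_a$ lie in $[0,1]$, so rounding changes the sum by at most $d\sqrt M$ in norm. Therefore
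$$\Big\|\sum_ac_aV_a\Big\|_2\ge\Theta^{-3}d\sqrt M\ge\Theta^{-3}\|c\|_2.\qquad∎$$

**Lemma C.2.** *Fix $P$ and an admissible $z$ with support size $w$. Evaluating the $V_a$ at $P+\tau Z$,*
$$\Pr\Big(\Big\|\sum_az_aV_a\Big\|_2\le2d\sqrt M\Big)\le(3/4)^{\,wd^{1/q}2^{-t}}.$$

*Proof.* Let $U=\{a:|z_a|\ge\Theta\}$ and $L=\lceil wd^{1/q}\rceil\le M$.

*Choosing cells.* We greedily choose $L$ *cells*, each a set of $v+1$ tokens that meets $U$. Call two tokens adjacent if they share a cell, and call a token *full* if it lies in $\Delta=\lceil d^{2/5}\rceil$ cells. Each new cell consists of non-full tokens at pairwise distance at least three.

This is always possible. At most $L(v+1)/\Delta\le|U|/2$ tokens are ever full, because $|U|\ge wd^{-1/3}$ and $q\ge20$. So we can start with a non-full token of $U$. Each token chosen for the cell then excludes at most $2(\Delta v)^2=d^{4/5+o(1)}$ others.

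By construction, two cells share at most one token, and every triangle of adjacent tokens lies in one cell. Now suppose each gram of a copy $\phi(H)$ lies in some cell. Successive triangles $\phi\{i,i+1,i+2\}$ share two tokens, so they all lie in the same cell. The triangle $\phi\{0,1,v\}$ shares two tokens with that cell too. Thus **the whole copy lies in a single cell**.

*Decoupling.* Condition on the coordinates of $Z$ whose grams lie in no cell. Write the remaining coordinates as $t^{-1/2}(G_1+\dots+G_t)$, with independent standard Gaussian vectors $G_j$. Let $\mathcal E(G_1,\dots,G_t)$ be the event in the lemma, and take two independent copies $G_j^0,G_j^1$ of each $G_j$. Applying Cauchy–Schwarz $t$ times gives
$$\Pr(\mathcal E)^{2^t}\le\Pr\big(\mathcal E(G_1^{i_1},\dots,G_t^{i_t})\text{ for all }i\in\{0,1\}^t\big). \tag{5}$$

Take the alternating sum of $\sum_az_aV_a$ over these $2^t$ points. This removes every term of degree less than $t$ in the unconditioned coordinates, so only copies lying in a single cell survive. With $Z_j=(G_j^1-G_j^0)/\sqrt2$, the alternating sum equals $\pm(\tau\sqrt{2/t})^t\sum_KY_K$, where for each cell $K$
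$$Y_K(H)=\sum_{\phi\text{ onto }K}z_{\phi(0)}\sum_{\varsigma\in S_t}\prod_{j=1}^tZ_{j,\phi(g_{\varsigma(j)})}$$
and $g_1,\dots,g_t$ are the grams of $H$. By the choice of $\Theta$, the event on the right of (5) implies
$$\Big\|\sum_KY_K\Big\|_2\le2d\sqrt M\,(\sqrt{2t}/\tau)^t\le\xi,\qquad\text{where }\ \xi=\Theta M^{-1/2}(2t)^{-t}. \tag{6}$$
The $Y_K$ are independent, because a free gram lies in at most one cell. They are symmetric, because they are odd in $Z_1$.

*One cell.* We claim that $\Pr(|\langle y,Y_K\rangle|>\xi)\ge1/2$ for every unit vector $y$. Choose $H$ with $|y_H|\ge M^{-1/2}$, and choose $\phi$ onto $K$ with $\phi(0)\in U$. The monomial $\prod_jZ_{j,\phi(g_j)}$ determines the multigraph of $\phi(H)$, and hence both $H$ and $\phi(0)$. Its coefficient in $h_0=\langle y,Y_K\rangle$ is therefore a positive integer multiple of $y_Hz_{\phi(0)}$.

Let $h_j$ be the derivative of $h_{j-1}$ with respect to $Z_{j,\phi(g_j)}$. Then $h_t$ is that coefficient, so $|h_t|\ge\Theta M^{-1/2}$. Each $h_{j-1}$ is affine in that Gaussian variable, with slope $h_j$. Hence
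$$\Pr\big(h_j\ne0,\ |h_{j-1}|\le|h_j|/(2t)\big)\le1/(2t).$$
A union bound over $j$ proves the claim.

*All cells.* Order the cells. Call one *good* if its vector is at distance more than $\xi$ from the span of the earlier vectors. That span is a proper subspace because $L\le M$. By the claim, each cell is good with conditional probability at least $1/2$.

By symmetry we may multiply the $Y_K$ by independent random signs. Condition on the $Y_K$ and on the signs of the cells that are not good. Two different choices of the remaining signs give sums more than $2\xi$ apart, as we see from the last cell where they differ. So at most one choice satisfies (6). The probability of (6) is therefore at most $\mathbb E\,2^{-\#\text{good}}\le(3/4)^L$. Combining this with (5) proves the lemma. ∎
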